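\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\rY}{r_{\mathrm{Y}}}
\newcommand{\rLP}{r_{\mathrm{LP}}}

\title{A Short Proof of the Factor-Two Bound on the Yolk Radius\\
for an Odd Number of Voters in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The yolk of a committee with a two-dimensional policy space is a smallest disk
meeting every median line. The LP (linear programming) yolk only has to meet the
median lines through two ideal points. Hu and Bailey proved that, for an odd
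number of voters in the plane, the yolk radius is at most twice the LP yolk
radius. Their proof combines an optimality criterion, Helly's theorem and a
trigonometric estimate in five angles. We give a short, self-contained proof that
needs none of these. It also says where to put the larger disk: in the same
setting, a disk of twice the LP yolk radius meets every median line when it is
centered at a suitable ideal point or at the center of the LP yolk.
\end{abstract}

\section{Introduction}

In the spatial model of voting \citep{EH84}, policies are points of a Euclidean
space and each voter ranks them by their distance from an \emph{ideal point}. With
one issue and an odd number of voters, the median ideal point defeats every other
policy under majority rule \citep{Black48}. With two or more issues, an undefeated
policy exists only for special configurations \citep{Plott67}.

The \emph{yolk} \citep{FMP84,McK86} is a solution concept that remains available
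when every policy can be defeated. It is a smallest ball meeting all median
hyperplanes. In the plane there are infinitely many median lines, but only
finitely many are \emph{limiting}, that is, pass through two ideal points. A
smallest disk meeting the limiting ones is found by the linear program of
\citet{McK86} and is called an \emph{LP yolk}. Algorithms for the yolk itself,
exact or approximate, are given by \citet{Tovey92}, \citet{GW19} and
\citet{HJ20}, among others.

\citet{ST92} showed that the LP yolk can be strictly smaller than the yolk. The
two were nevertheless close in the experiments of \citet{Koehler92}, and
\citet{MT10} partly explained this with a convergence theorem for large random
electorates. The worst case was settled by \citet{HB24}. They showed that the
ratio of the LP yolk radius to the yolk radius can be arbitrarily small in
dimension three or more, and in the plane with an even number of voters. Their
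main result, Theorem~10 of that paper, is that the ratio is at least $1/2$ for an
odd number of voters in the plane. They also showed that $1/2$ is best possible.

Theirs is the only earlier proof of this bound that we know of. It characterizes
yolks by their tangent median hyperplanes, and uses Helly's theorem and a
finiteness result of \citet{Tovey92} to select three tangent lines. These are put
in a normal form and rotated into limiting position. The inradius of the resulting
triangle, a function of five angles, is then bounded by trigonometric identities
and differentiation.

\subsection{Our Contributions}

We reprove the bound of Hu and Bailey for every odd set of ideal points in the
plane, with no general position assumption (Theorem~\ref{thm:main}). The argument
starts from the LP yolk and never examines the yolk. A median line that misses the
LP yolk passes through an ideal point, which we call a \emph{pivot}, about which
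it can be turned until it touches the LP yolk while remaining a median line. We
double the radius of the LP yolk and, if there are pivots, move its center to the
farthest one. The new disk meets every median line.

The tools are not new. Rotating a line that bisects a point set is a standard
device in the study of halving lines \citep{Lovasz71}, and it appears as Lemma~11
of \citet{HB24}. The perpendicularity step in our proof is the idea of their
Lemma~12, applied at a pivot in place of the yolk center. What we add is the
choice of the farthest pivot as a center, which removes the need for any
calculation. Everything we use is proved below.

The whole proof is in Sections~\ref{sec:properties} and~\ref{sec:bound}.
Section~\ref{sec:worst}, on which it does not depend, checks that the constant is
sharp and that the center has to move.

\section{Notation}

Let $I\subset\R^2$ be the finite set of ideal points. The closed disk with center
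$c$ and radius $r\ge 0$ is $\B(c,r)$. All distances are Euclidean. A line
\emph{misses} a disk if the two are disjoint.

\begin{definition}
A line is a \emph{median line} if each of the two closed half-planes that it bounds
contains at least $|I|/2$ ideal points. A median line is \emph{limiting} if it
contains at least two ideal points.
\end{definition}

\begin{definition}
A \emph{yolk} is a disk of least radius meeting every median line. An \emph{LP
yolk} is a disk of least radius meeting every limiting median line. We write $\rY$
and $\rLP$ for their radii.
\end{definition}

\section{Yolks and LP Yolks in the Worst Case}\label{sec:worst}

The following example is the five-voter construction of
\citet[Theorems~3 and~4]{HB24}, in coordinates that shorten the verification.

\begin{proposition}\label{prop:sharp}
For every $t\ge 3$ there is a set of five ideal points in $\R^2$ with
\[
  \rLP\le\frac{t+1}{t-1}
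  \qquad\text{and}\qquad
  \rY\ge\frac{2t}{t+2},
\]
and with a median line at distance at least $t-5$ from the center of every LP yolk.
\end{proposition}

\begin{proof}
Take the vertices $(-2t,\pm1)$ and $(t^2,\pm(t+1))$ of a trapezoid, together with
its interior point $(t,0)$. No side of the trapezoid spans a median line, since its
outer closed half-plane contains only two ideal points. The other lines through
two ideal points are the diagonals $y=\pm(1+x/t)$ and the four lines joining
$(t,0)$ to a vertex. They cross the $y$-axis at heights $\pm1$, $\pm\frac13$ and
$\pm\frac{t+1}{t-1}$. Hence the disk of radius $\frac{t+1}{t-1}$ about the origin
meets them all, which bounds $\rLP$.

Both diagonals are limiting median lines. If a disk with center $(c_1,c_2)$ and
radius $\rho$ meets both, then
$|t+c_1\pm tc_2|\le\rho\sqrt{t^2+1}\le\rho(t+1)$ for both signs. Averaging gives
\begin{equation}\label{eq:diagonals}
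  t+c_1\le\rho(t+1).
\end{equation}
The line $x=t$ is also a median line, so a yolk satisfies $t-c_1\le\rY$. Adding
this to \eqref{eq:diagonals} gives $2t\le\rY(t+2)$. For an LP yolk,
\eqref{eq:diagonals} gives $c_1\le\frac{(t+1)^2}{t-1}-t=\frac{3t+1}{t-1}\le5$, so
its center is at least $t-5$ away from the line $x=t$.
\end{proof}

Letting $t\to\infty$ shows that no constant smaller than $2$ can bound $\rY/\rLP$.
It also shows that enlarging the LP yolk about its own center by a fixed factor
need not give a disk that meets all median lines.

\section{Properties of Median Lines}\label{sec:properties}

We need two facts. The first is standard, and it is the only place where parity
enters.

\begin{lemma}\label{lem:median}
Let $I\subset\R^2$ with $|I|$ odd. There is exactly one median line in each
direction, and it contains an ideal point. For every $p\in\R^2$, some median line
is farthest from $p$.
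\end{lemma}

\begin{proof}
Write $|I|=2s-1$. For a unit vector $a$, let
\[
  m(a)=\min_{S\subseteq I,\ |S|=s}\ \max_{v\in S}\ a\cdot v
\]
be the middle term of the sorted list of numbers $a\cdot v$, $v\in I$. At least $s$
of these numbers are at most $b$ exactly when $b\ge m(a)$, and at least $s$ of them
are at least $b$ exactly when $b\le m(a)$. So $\{z:a\cdot z=m(a)\}$ is the unique
median line with normal $a$, and it contains an ideal point. Its distance from $p$
is $|m(a)-a\cdot p|$, which is continuous in $a$ and so attains a maximum on the
unit circle.
\end{proof}

The second fact describes the median lines that an LP yolk fails to meet.

\begin{definition}
A \emph{pivot} of a disk $D$ is an ideal point $q\notin D$ such that every line
through $q$ that misses $D$ is a median line.
\end{definition}

\begin{lemma}\label{lem:pivot}
Let $I\subset\R^2$ with $|I|$ odd, and let $D$ be a disk meeting every limiting
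median line. Then every median line that misses $D$ contains a pivot of $D$.
\end{lemma}

\begin{proof}
Let $H$ be a median line that misses $D$. It is not limiting, so by
Lemma~\ref{lem:median} it contains exactly one ideal point $q$. The lines through
$q$ that miss $D$ form an interval of directions, so $H$ can be rotated about $q$
into any one of them without touching $D$.

Suppose that the rotating line hits a second ideal point. At the first moment when
it does, no ideal point has left either closed half-plane. The line is then a
limiting median line that misses $D$, which is impossible. Hence no ideal point
changes sides during the rotation, and the final line is a median line. So $q$ is
a pivot.
\end{proof}

\section{Upper Bound on the Ratio of the Radii}\label{sec:bound}

\begin{theorem}\label{thm:main}
Let $I\subset\R^2$ with $|I|$ odd, and let $D=\B(c,r)$ meet every limiting median
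line. Then $\B(p,2r)$ meets every median line for some $p\in I\cup\{c\}$. In
particular, taking $D$ to be an LP yolk,
\[
  \rY\le 2\,\rLP .
\]
\end{theorem}

\begin{proof}
If $D$ has no pivot, then it meets every median line by Lemma~\ref{lem:pivot}, and
we take $p=c$. Otherwise, let $p$ be a pivot farthest from $c$, and let $H$ be a
median line farthest from $p$. Suppose that $H$ is more than $2r$ away from $p$
(Figure~\ref{fig:proof}).

Let $H'$ be the line through $p$ parallel to $H$. By Lemma~\ref{lem:median}, $H'$
is not a median line. Since $p$ is a pivot, $H'$ therefore meets $D$. As $D$ has
diameter $2r$, it follows that $H$ misses $D$. By Lemma~\ref{lem:pivot}, $H$
contains a pivot $q$.

The segment $pq$ is perpendicular to $H$. Otherwise a slight rotation of $H$ about
$q$ would take it farther from $p$. The rotated line would still miss $D$, so it
would be a median line, contrary to the choice of $H$.

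Choose coordinates with origin $c$ in which $H$ is horizontal. Then $p=(x,y')$ and
$q=(x,y)$ have the same first coordinate, and $|y'|\le r<|y|$ because $H'$ meets
$D$ and $H$ does not. So the pivot $q$ is farther from $c$ than $p$ is, contrary to
the choice of $p$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
  \draw[fill=black!8] (0,0) circle[radius=1];
  \node at (-0.45,0.5) {$D$};
  \draw[thick] (-2,1.7)--(5,1.7) node[right] {$H$};
  \draw[dashed] (-2,-0.6)--(5,-0.6) node[right] {$H'$};
  \draw (3.2,-0.6)--(3.2,1.7) node[midway,right] {$>2r$};
  \draw (3.2,1.48)--(3.42,1.48)--(3.42,1.7);
  \draw[dotted,thick] (3.2,-0.6)--(0,0)--(3.2,1.7);
  \fill (0,0) circle[radius=1.5pt] node[left] {$c$};
  \fill (3.2,-0.6) circle[radius=2pt] node[below=2pt] {$p$};
  \fill (3.2,1.7) circle[radius=2pt] node[above=2pt] {$q$};
\end{tikzpicture}
\caption{If the median line farthest from a pivot $p$ is more than $2r$ away, it
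contains a pivot $q$ that is farther from $c$ than $p$ is.}
\label{fig:proof}
\end{figure}

The proof allows collinear ideal points and $r=0$. It is also unchanged if several
voters share an ideal point, provided that voters are counted with multiplicity,
their total number is odd, and a limiting median line is one through two distinct
ideal points.

\section{Conclusions and Future Directions}

For an odd number of voters in the plane, the sharp bound $\rY\le2\rLP$ of Hu and
Bailey follows from one rotation argument and two extremal choices: the pivot
farthest from the LP yolk center, and the median line farthest from that pivot. The
last two steps of the proof rely on Euclidean perpendicularity. We have not
determined the best constant for yolks defined by other norms, such as the $\ell_1$
and $\ell_\infty$ yolks of \citet{GW19}.

\begin{thebibliography}{99}

\bibitem[Black(1948)]{Black48}
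Black, D., 1948. On the rationale of group decision-making.
\emph{Journal of Political Economy} 56, 23--34.

\bibitem[Enelow and Hinich(1984)]{EH84}
Enelow, J.M., Hinich, M.J., 1984.
\emph{The Spatial Theory of Voting: An Introduction}. Cambridge University Press.

\bibitem[Ferejohn et~al.(1984)]{FMP84}
Ferejohn, J.A., McKelvey, R.D., Packel, E.W., 1984. Limiting distributions for
continuous state Markov voting models. \emph{Social Choice and Welfare} 1, 45--67.

\bibitem[Gudmundsson and Wong(2019)]{GW19}
Gudmundsson, J., Wong, S., 2019. Computing the yolk in spatial voting games without
computing median lines. \emph{Proceedings of the AAAI Conference on Artificial
Intelligence} 33, 2012--2019.

\bibitem[Har-Peled and Jones(2020)]{HJ20}
Har-Peled, S., Jones, M., 2020. Fast algorithms for geometric consensuses.
\emph{36th International Symposium on Computational Geometry}, LIPIcs 164,
Article 50.

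\bibitem[Hu and Bailey(2024)]{HB24}
Hu, R., Bailey, J.P., 2024. On the approximability of the yolk in the spatial model
of voting. arXiv:2410.10788.

\bibitem[Koehler(1992)]{Koehler92}
Koehler, D.H., 1992. Limiting median lines frequently determine the yolk.
\emph{Social Choice and Welfare} 9, 37--41.

\bibitem[Lov\'asz(1971)]{Lovasz71}
Lov\'asz, L., 1971. On the number of halving lines.
\emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 14, 107--108.

\bibitem[McKelvey(1986)]{McK86}
McKelvey, R.D., 1986. Covering, dominance, and institution-free properties of social
choice. \emph{American Journal of Political Science} 30, 283--314.

\bibitem[McKelvey and Tovey(2010)]{MT10}
McKelvey, R.D., Tovey, C.A., 2010. Approximation of the yolk by the LP yolk.
\emph{Mathematical Social Sciences} 59, 102--109.

\bibitem[Plott(1967)]{Plott67}
Plott, C.R., 1967. A notion of equilibrium and its possibility under majority rule.
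\emph{American Economic Review} 57, 787--806.

\bibitem[Stone and Tovey(1992)]{ST92}
Stone, R.E., Tovey, C.A., 1992. Limiting median lines do not suffice to determine
the yolk. \emph{Social Choice and Welfare} 9, 33--35.

\bibitem[Tovey(1992)]{Tovey92}
Tovey, C.A., 1992. A polynomial-time algorithm for computing the yolk in fixed
dimension. \emph{Mathematical Programming} 57, 259--277.

\end{thebibliography}

\end{document}
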